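# A Second Wave of Selling in Optimal Stopping Games with Ratio Performance and its Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the best-time-to-sell game of Huang and Xie, $N$ agents privately observe independent geometric Brownian motions, pay a fee on selling, and compare their discounted proceeds with the population average. We ask whether the selling-time statistics that a manager controls in the mean-field limit are those of the finite population. We answer this for all symmetric Nash equilibria when the comparison is a pure ratio. Unless everybody sells at once, the selling time has an exponential tail whose rate is the larger of the mean-field rate and $\beta/(N-1)$, where $\beta$ is the discount rate. For a fixed fee high enough to cause waiting, the mean selling time is of order $1$, $\sqrt{N\ln N}$ or $N$ according as the drift of the log price is positive, zero or negative. In the last case a fraction $p>0$ of the mean-field population never sells. In the finite game these agents sell in a second wave: the probability of still holding at time $sN$, $s>0$, tends to $\min\{p,e^{-\beta s}\}$. The limiting rescaled variance is then maximized by the fee that leaves about 28% of the agents to the second wave.

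**Index Terms:** Finite population; inverse optimal stopping; mean-field optimal stopping; relative performance; tail exponent.

## I. Introduction

Mean-field games [9], [13] describe a large population by a representative agent who responds to a deterministic aggregate. Games in which the decision is a stopping time are studied in [4], [5], [15], [18] and, more recently, [6]. The limit is usually justified by showing that its strategies form an $\epsilon$-Nash equilibrium of the finite game. This guarantee concerns discounted payoffs. It gives no control of undiscounted statistics, such as the average time at which the agents stop.

These statistics are the object of the *inverse* problem of Huang and Xie [8], a population counterpart of [12]. Their agents sell assets under a relative performance criterion, and a manager chooses the transaction fee to steer the mean, variance or law of the selling time. A motivating example is the orderly closure of a declining industry. However, the formulas of [8] require the log price to drift upward. If it drifts downward, a positive fraction of the mean-field agents never sell, and all moments are infinite. We therefore ask: *when do the agents of a finite population sell, and what can the fee achieve?*

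Let $\mu$ be the drift of the log price, $\sigma$ its volatility and $\beta$ the discount rate. Consider the pure ratio criterion, whose mean-field limit underlies the inverse problem in [8]. Our answer holds for every symmetric Nash equilibrium and has three parts.

(i) Every agent sells almost surely. Unless all sell at time zero, the tail of the selling time has the exact exponential rate
$$\max\Big\{\frac{\mu_+^2}{2\sigma^2},\ \frac{\beta}{N-1}\Big\}.$$
The first entry is the mean-field rate. When the second is larger, the lowest acceptable selling price decays exponentially (Theorem 4.1).

(ii) Let $\mu<0$, and fix a fee under which a fraction $p>0$ of the mean-field agents never sell. As $N\to\infty$, these agents wait until about time $N\beta^{-1}\ln(1/p)$ and then sell at rate $\beta/N$ (Theorem 4.2).

(iii) For a fixed fee that causes waiting, the mean-field mean and variance are asymptotically correct if $\mu>0$. If $\mu\le0$, we find the exact asymptotics of the diverging mean. If $\mu<0$, the limiting rescaled variance has an interior maximum in the fee, whereas the variance computed in [8] is increasing (Section V).

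The mechanism is as follows. An agent with a nearly worthless asset still obtains a large share if all her rivals do worse. At a late time $t$ this has probability roughly $\mathbb P(\tau>t)^{N-1}$, while selling costs $Ke^{-\beta t}$ for a fee $K$. The second wave balances these two exponentially small quantities, and the law of large numbers erases the first of them.

A static balance of this kind appears in Whitmeyer's version [22] of the Seel–Strack contest [20], where a submission fee $c$ makes each agent abstain with probability $c^{1/(N-1)}$. That contest is rank-based and undiscounted, and its equilibrium is explicit. Other gaps between finite and mean-field stopping games are known. Some mean-field equilibria are not limits of finite ones [16], and an optimal mean-field reward design can perform poorly in the finite contest [17]. Here the equilibria do converge, and the discrepancy lies at times growing with $N$, beyond the finite-horizon approximation results of [6], [18]. To our knowledge, (i)–(iii) are new.

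Section II formulates the game. Section III describes its symmetric equilibria. Section IV proves the tail law and the second wave. Section V treats the inverse problem, and Section VI concludes.

## II. Formulation

There are $N\ge2$ agents $\mathcal A_i$, and we write $n=N-1$. The asset of $\mathcal A_i$ has price
$$dx_i(t)=\alpha x_i(t)\,dt+\sigma x_i(t)\,dW_i(t),\qquad x_i(0)=x>0,$$
where the $W_i$ are independent Brownian motions and $\sigma>0$. We assume $\beta>\max\{\alpha,0\}$ and put
$$\mu=\alpha-\sigma^2/2,\qquad m=\beta-\mu>\sigma^2/2 .$$
The discounted price is
$$Y_i(t)=e^{-\beta t}x_i(t)=xe^{-mt+\sigma W_i(t)},\qquad Y_i(\infty)=0.$$
It is a supermartingale, continuous on $[0,\infty]$, and $\sup_tY_i(t)$ is integrable because $2m/\sigma^2>1$.

Let $\mathcal S^i$ be the set of $[0,\infty]$-valued stopping times of the filtration generated by $W_i$ and a private independent uniform variable. We drop the index $i$ for a generic agent, and write $Y^u$ for the discounted price started at $u$.

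### A. The single-agent problem

Let $k>1$ solve $\frac12\sigma^2k^2+\mu k=\beta$. Put $c_1=1-1/k$ and $H_b=\inf\{t:x(t)\ge b\}$. We use two classical facts (see [8, Sec. III] and [3]).

**(F1)** For $b\ge x$, $\mathbb Ee^{-\beta H_b}=(x/b)^k$. For $K>0$, the time $H_{K/c_1}$ maximizes $\mathbb E[Y(\tau)-Ke^{-\beta\tau}]$.

**(F2)** Let $\zeta$ be the first passage time to a level $a>0$ of a Brownian motion started at $0$ with drift $d$ and volatility $\sigma$. Then $\mathbb P(\zeta>t)=\exp(-d_+^2t/(2\sigma^2)+o(t))$. Moreover:

- if $d>0$, then $\zeta$ has mean $a/d$ and variance $a\sigma^2/d^3$;
- if $d=0$, then $\mathbb P(\zeta>t)\sim(a/\sigma)\sqrt{2/(\pi t)}$;
- if $d<0$, then $\mathbb P(\zeta=\infty)=1-e^{2da/\sigma^2}$.

### B. The game with relative performance

Fix $K>0$, $\theta\in[0,1)$, $l_1\ge0$ and $l_2>0$. With $y_j=Y_j(\tau_j)$ and $0/0=0$, the payoff in Problem (I) of [8] is
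$$\mathcal J_i(\tau_i,\tau_{-i})=\mathbb E\Big\{\theta y_i+(1-\theta)\frac{y_i}{l_1+\frac{l_2}N\sum_{j=1}^Ny_j}-Ke^{-\beta\tau_i}\Big\}.\tag{1}$$
We call $l_1=0$ the *pure ratio* case. The relative term is then a Tullock share [21].

**Definition 2.1.** A *symmetric equilibrium* is a stopping rule $\tau$ such that, when every agent applies it to her own information, no $\mathcal A_i$ gains by deviating within $\mathcal S^i$. It is *nontrivial* if $\mathbb P(\tau>0)>0$.

### C. The mean-field stopping rule

For $l_1=0$, the consistency condition of [8] for a threshold $b$ is
$$b=\frac K{c_1\bar\theta},\qquad\bar\theta=\theta+\frac{1-\theta}{l_2\,\mathbb EY(H_b)}.\tag{2}$$
A solution $b\le x$ forces $K\le K_0:=c_1(\theta x+(1-\theta)/l_2)$. For $K>K_0$, (F1) shows that the only solution is $x^*=\xi x$, where $\xi>1$ is determined by
$$K=c_1\Big(\theta x\xi+\frac{1-\theta}{l_2}\,\xi^k\Big).\tag{3}$$
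Write $\tau^*=H_{x^*}$. If $\mu<0$, put
$$p=\mathbb P(\tau^*=\infty)=1-\xi^{2\mu/\sigma^2},\qquad s_0=\beta^{-1}\ln(1/p).\tag{4}$$

**Remark 2.1.** Section V of [8] takes $\theta=l_1=0$, $l_2=1$, and omits $y_i$ from the average. The omission does not affect (2), but we keep $y_i$ for the following reason. Under $\tau^*$, the quantity $\mathbb E(\sum_{j\ne i}y_j)^{-1}$ is comparable to $\mathbb E\exp(\beta\min_{j\ne i}\tau_j^*)$. By (F2) it is infinite when $n\mu_+^2<2\beta\sigma^2$, so the payoff without $y_i$ is infinite in the regime of interest.

## III. Consistency Condition for the Finite Population

### A. The best response

Fix the rivals' strategies, and put
$$\omega=\frac{(1-\theta)N}{l_2},\qquad\ell=\frac{Nl_1}{l_2},\qquad\Sigma=\ell+\sum_{j\ne i}y_j .$$
Assume in this subsection that $\Sigma>0$ a.s. The agent maximizes $\mathbb E[g(Y(\tau))-Ke^{-\beta\tau}]$, where
$$g(u)=\theta u+\omega\,\mathbb E\frac u{u+\Sigma}.$$
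This function is concave and increasing, with $g(0+)=0$. Set
$$D(u)=ug'(u)=\theta u+\omega\,\mathbb E\frac{u\Sigma}{(u+\Sigma)^2},\qquad
\kappa(u)=\inf_\rho\frac{g(u)-\mathbb Eg(Y^u(\rho))}{1-\mathbb Ee^{-\beta\rho}},$$
where the infimum is over stopping times with $\mathbb P(\rho>0)>0$. The function $\kappa$ is a Gittins-type index [1], [10], and the rule (7) below is a barrier in the sense of Root [19]. The useful feature here is that $\kappa$ and $D$ are comparable, with constants independent of $N$ and of the rivals.

**Lemma 3.1.** *Let $c_2=(\beta-\alpha+\sigma^2)/\beta$. For $u>0$ and $\lambda\ge1$,*
$$\lambda^{-1}\le\frac{D(\lambda u)}{D(u)}\le\lambda,\qquad\lambda^{-2}\le\frac{\kappa(\lambda u)}{\kappa(u)}\le\lambda^2,\tag{5}$$
$$c_1D(u)\le\kappa(u)\le\min\{c_2D(u),\,g(u)\}.\tag{6}$$
*The a.s. unique best response is*
$$\tau=\inf\{t\ge0:\kappa(Y(t))\ge Ke^{-\beta t}\}.\tag{7}$$
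*In particular, $\kappa(Y(\tau))=Ke^{-\beta\tau}$ on $\{0<\tau<\infty\}$.*

*Proof.* Put $A=\beta-\alpha$ and $B=A+\sigma^2$. Itô's formula and localization give
$$g(u)-\mathbb Eg(Y^u(\rho))=\mathbb E\int_0^\rho f(Y^u(t))\,dt,\tag{8}$$
where
$$f(u)=\theta Au+\omega\,\mathbb E\phi(u/\Sigma),\qquad\phi(w)=\frac{w(A+Bw)}{(1+w)^3}.$$
Taking $\rho=t\downarrow0$ gives $\kappa\le f/\beta\le c_2D$. Taking $\rho=\infty$ gives $\kappa\le g$.

By (F1), with initial price $u$ and fee $c_1u$ it is optimal to sell at once. Hence $u-\mathbb EY^u(\rho)\ge c_1u(1-\mathbb Ee^{-\beta\rho})$. Concavity gives $g(u)-g(z)\ge g'(u)(u-z)$, and therefore $\kappa\ge c_1D$.

The function $w/(1+w)^2$ has elasticity in $[-1,1]$, and $|w\phi'(w)|\le2\phi(w)$. Since $Y^{\lambda u}=\lambda Y^u$, these bounds and (8) prove (5). In particular, $\kappa$ is continuous.

The reward $g(Y(t))-Ke^{-\beta t}$ is continuous on $[0,\infty]$, bounded below, and has an integrable supremum. For such a reward, the first time it equals its Snell envelope is the smallest optimal time [11, App. D]. By the Markov property and the definition of $\kappa$, this time is (7).

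On $\{\kappa(Y(t))>Ke^{-\beta t}\}$, any continuation beyond $t$ is strictly worse than stopping. So, almost surely, no optimal time exceeds a rational $t$ at which this strict inequality holds. On $\{\tau<\infty\}$, the path returns to $Y(\tau)$ at times decreasing to $\tau$. The strict inequality thus holds at rational times arbitrarily close to $\tau$, which proves uniqueness. ∎

### B. Symmetric equilibria

For a symmetric equilibrium, write $y=Y(\tau)$ and $F(u)=\mathbb P(y\le u)$.

**Lemma 3.2.** *In every symmetric equilibrium, for all $\varepsilon>0$ and $T\ge0$,*
$$F(\varepsilon)^N\le\frac{2K}\omega e^{-\beta T}+\frac4x(\ell+n\varepsilon)e^{(m+\sigma^2/2)T}.\tag{9}$$
*In particular, $\tau<\infty$ a.s. if $l_1=0$.*

*Proof.* Let one agent deviate to $\tau\wedge T$. Her expected fee rises by at most $Ke^{-\beta T}$. For each $z\ge0$, the function $h_z(u)=u/(u+z)$ is concave and nondecreasing. Hence neither the expected proceeds nor their expected $h_z$-value decreases under the deviation.

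Let $O$ be the event that all rivals have $y_j\le\varepsilon$. Discarding the nonnegative gain outside $O$, we obtain
$$\omega\,\mathbb E\big[h_\Sigma(Y(\tau\wedge T))-h_\Sigma(y);\,O\big]\le Ke^{-\beta T}.$$
Put $q=F(\varepsilon)$. By the reflection principle,
$$\mathbb E[h_\Sigma(Y(\tau\wedge T));O]\ge q^n-(\ell+n\varepsilon)\,\mathbb E\max_{t\le T}\frac1{Y(t)}\ge q^n-\frac2x(\ell+n\varepsilon)e^{(m+\sigma^2/2)T}.$$
The shares sum to at most one. Symmetry on $O\cap\{y\le\varepsilon\}$ therefore gives
$$\mathbb E[h_\Sigma(y);O]\le q^n(1-q)+q^N/N.$$
Since $1-1/N\ge1/2$, (9) follows. For $\ell=0$, let $\varepsilon\downarrow0$ and then $T\to\infty$ to get $F(0)=0$. ∎

Existence follows from this estimate and a standard compactness argument, of the kind used in [5].

**Proposition 3.1.** *A symmetric equilibrium exists. Every symmetric equilibrium has the form (7), and it is nontrivial if $K>K_0/c_1$.*

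*Proof.* By Baxter and Chacon [2], randomized stopping times are compact in a topology that makes $\tau\mapsto\mathbb ER(\tau)$ continuous for every bounded process $R$ continuous on $[0,\infty]$. Hence the laws of $(Y(\tau),e^{-\beta\tau})$ form a weakly compact convex set. On this set the first coordinate is uniformly integrable.

For $l_1>0$, the payoff is jointly continuous in the agent's law and the rivals' common law, and affine in the former. The Kakutani–Fan–Glicksberg theorem [7] yields a symmetric equilibrium.

For $l_1=0$, take a weak limit of such equilibria along a sequence $l_1\downarrow0$. By (9), the limit has no mass at $y=0$. The share is continuous wherever the rivals' sum is positive. So the equilibrium payoffs converge, as do the payoffs of each fixed deviation, and the limit is an equilibrium.

In every symmetric equilibrium $\Sigma>0$ a.s., by Lemma 3.2 if $l_1=0$, so Lemma 3.1 applies. Finally, if $\tau=0$, then $K\le\kappa(x)\le g(x)\le K_0/c_1$. ∎

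The index need not be monotone. The next lemma shows that an agent can nevertheless reach arbitrarily low prices without selling. Let $\zeta_d$ be the time in (F2) with $a=1$.

**Lemma 3.3.** *Consider a nontrivial symmetric equilibrium.*

*(i) We have $\kappa<K$ on $(0,x]$.*

*(ii) Suppose $g(u)\le Cu^\gamma$ on $(0,1]$ for some $\gamma\in(0,1]$, and put $w=\beta/\gamma$. Then there is $c>0$ such that, for all large $t$,*
$$\mathbb P\big(\tau>t,\ Y(t)\le e^{-wt}\big)\ge c\,\mathbb P(\zeta_{w-m}>t).$$

*Proof.* (i) For $w_1\ge w_2>0$ and $z=w_1w_2$, direct expansion gives
$$\phi(w_1)-\phi(w_2)=\frac{(w_1-w_2)\big[A(1-z^2)+\sigma^2z(3-z)+(w_1+w_2)(B-Az)\big]}{(1+w_1)^3(1+w_2)^3}.$$
Both $A(1-z^2)+\sigma^2z(3-z)$ and $B-Az$ are positive on $[0,1]$. Hence there is $q>1$ such that $\phi(w_1)\ge\phi(w_2)$ whenever $w_1\ge w_2$ and $w_1w_2\le q$.

Nontriviality means $\kappa(x)<K$. If (i) fails, there is a largest $u_0<x$ with $\kappa(u_0)\ge K$. Every agent sells at the latest on reaching $u_0$, so $\Sigma\ge u_0$.

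Choose $u$ with $u_0<u\le\min\{x,qu_0\}$. Couple $Y^u$ and $Y^{u_0}$ by reflection [14]: drive them by $W$ and $-W$ until they meet, and together afterwards. The two processes generate the same filtration. Before they meet,
$$Y^u\ge Y^{u_0},\qquad Y^u(t)Y^{u_0}(t)=uu_0e^{-2mt}\le q\Sigma^2 .$$
Thus $f(Y^u)\ge f(Y^{u_0})$ at all times. By (8), $\kappa(u)\ge\kappa(u_0)\ge K$, which contradicts the choice of $u_0$.

(ii) By (i), continuity and $\kappa(0+)=0$, there are $x'>x$ and $t_1>0$ with $\sup_{(0,x']}\kappa<Ke^{-\beta t_1}$. Choose $a\in(0,1]$ with $Ca^\gamma<K$. With positive probability, $Y\le x'$ on $[0,t_1]$ and $Y(t_1)\le ae^{-wt_1-1}$. On this event $\tau>t_1$.

After $t_1$, no sale occurs as long as $Y(t)\le ae^{-wt}$, because then $\kappa(Y(t))\le Ca^\gamma e^{-\beta t}$. The process $\ln Y(t)+wt$ has drift $w-m$, so the Markov property completes the proof. ∎

## IV. Asymptotic Analysis of the Selling Time

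### A. The tail for a fixed population

We begin with a bound that is uniform in the population size.

**Lemma 4.1.** *Let $l_1=0$. There is a constant $C$, independent of $N$, such that every symmetric equilibrium satisfies*
$$\mathbb P(\tau>t)^{N-1}\le C(N+t)e^{-\beta t},\qquad t\ge0.\tag{10}$$

*Proof.* Suppose all $n$ rivals sell after $t$. Their selling times are finite, so Lemma 3.1 gives $D(y_j)\le Ke^{-\beta t}/c_1$ for each of them. Since $\Sigma/\max_{j\ne i}y_j\in[1,n]$, (5) gives $D(\Sigma)\le\delta:=nKe^{-\beta t}/c_1$. Therefore
$$\mathbb P(\tau>t)^n\le\mathbb P(D(\Sigma)\le\delta).$$

On the other hand, the definition of $D$ gives
$$D(u)\ge\tfrac29\,\omega\,\mathbb P(u/2\le\Sigma\le2u).$$
So each dyadic interval $[2^j,2^{j+1}]$ that meets $\{D\le\delta\}$ contains $\Sigma$ with probability at most $9\delta/(2\omega)\le Ce^{-\beta t}$.

Put $\varepsilon=e^{-(2\beta+2m+\sigma^2)t}$. At most $C(1+t)$ dyadic intervals meet $[\varepsilon,e^{\beta t}]$. Markov's inequality gives $\mathbb P(\Sigma>e^{\beta t})\le nxe^{-\beta t}$. Finally, (9) with $T=2t$ gives
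$$\mathbb P(\Sigma<\varepsilon)\le F(\varepsilon)^n\le F(\varepsilon)^{N/2}\le C\sqrt N\,e^{-\beta t}.$$
Adding the three contributions proves (10). ∎

The lowest price at which the equilibrium rule prescribes a sale at time $t$ is
$$b_N(t)=\inf\{z>0:\kappa(e^{-\beta t}z)\ge Ke^{-\beta t}\}.$$

**Theorem 4.1.** *Fix $N\ge2$ and a nontrivial symmetric equilibrium. Put*
$$d=\begin{cases}\max\big\{\mu,\ \sigma\sqrt{2\beta/(N-1)}\big\},&l_1=0,\\ \mu,&l_1>0.\end{cases}$$
*Then*
$$\lim_{t\to\infty}\frac{\ln\mathbb P(\tau>t)}t=-\frac{d_+^2}{2\sigma^2},\qquad\lim_{t\to\infty}\frac{\ln b_N(t)}t=\mu-d.\tag{11}$$
*If $l_1>0$ and $\mu<0$, then $\mathbb P(\tau=\infty)>0$.*

*Proof.* Constants in this proof may depend on the equilibrium. Put $v=m+d\ge\beta$ and $\gamma_*=\beta/v\le1$.

*Step 1: upper bound for the tail.* By (5) and (6), $\kappa(u)\ge c\min\{u,1/u\}$. Hence $\tau>t$ implies $x(t)<K/c$ or $Y(t)>ce^{\beta t}/K$. Gaussian tail bounds and $\beta+m>\mu_+$ give
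$$\mathbb P(\tau>t)\le\exp\big(-\mu_+^2t/(2\sigma^2)+o(t)\big).$$
Together with Lemma 4.1 when $l_1=0$, this is the required upper bound.

*Step 2: for each $\gamma\in(0,\gamma_*)$, $g(u)\le C_\gamma u^\gamma$ on $(0,1]$.* If $l_1>0$, this holds even for $\gamma=1$, since $\Sigma\ge\ell$.

Let $l_1=0$, and put $v_0=m+\sigma\sqrt{2\beta/n}\le v$. By (10) and the reflection principle,
$$F(e^{-v_0t})\le\mathbb P(\tau>t)+\mathbb P\Big(\min_{s\le t}Y(s)\le e^{-v_0t}\Big)\le e^{-\beta t/n+o(t)}.$$
Hence $\mathbb P(\Sigma\le\varepsilon)\le F(\varepsilon)^n\le\varepsilon^{\beta/v_0+o(1)}$ as $\varepsilon\downarrow0$. It follows that $\mathbb E\Sigma^{-\gamma}<\infty$. Now use $u/(u+\Sigma)\le(u/\Sigma)^\gamma$.

*Step 3: lower bound for the tail.* Step 2, Lemma 3.3 and (F2) give, for every $w>v$,
$$\mathbb P\big(\tau>t,\ Y(t)\le e^{-wt}\big)\ge\exp\big(-(w-m)_+^2t/(2\sigma^2)+o(t)\big).\tag{12}$$
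Letting $w\downarrow v$ proves the first limit in (11). If $l_1>0$ and $\mu<0$, Lemma 3.3 with $\gamma=1$ gives $\mathbb P(\tau=\infty)\ge c\,\mathbb P(\zeta_\mu=\infty)>0$.

*Step 4: the selling price.* We claim that $g(u)=u^{\gamma_*+o(1)}$ as $u\downarrow0$. Step 2 gives the upper bound. If $d=\mu$, then $\gamma_*=1$, and concavity gives $g(u)\ge g(1)u$.

Otherwise $l_1=0$ and $nd^2/(2\sigma^2)=\beta$. The supermartingale maximal inequality shows that $F(2e^{-wt})$ is at least half the left side of (12). Also $g(u)\ge\omega F(u)^n/N$. Hence
$$\limsup_{u\downarrow0}\frac{\ln g(u)}{\ln u}\le\frac{n(w-m)^2}{2\sigma^2w}.$$
The right side tends to $\gamma_*$ as $w\downarrow v$, which proves the claim.

Let $\bar\kappa(u)=\max_{(0,u]}\kappa$. By (6), $\bar\kappa\le g$, and for $u<1$,
$$g(u)-g(u^2)=\int_{u^2}^uD(z)\frac{dz}z\le c_1^{-1}\bar\kappa(u)\ln(1/u).$$
Thus $\bar\kappa(u)=u^{\gamma_*+o(1)}$. For large $t$ we have $\bar\kappa(e^{-\beta t}b_N(t))=Ke^{-\beta t}$. Therefore $t^{-1}\ln b_N(t)\to\beta-v=\mu-d$. ∎

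**Remark 4.1.** For $l_1=0$ and $\mu>0$, the mean-field tail rate is exact if and only if $N\ge1+2\beta\sigma^2/\mu^2$. For $l_1=0$ and $\mu\le0$, it is wrong for every $N$. The rates in (11) do not depend on $\theta<1$, so an arbitrarily small weight on the pure ratio produces the full effect.

### B. The first wave

From now on, $l_1=0$ and $K>K_0$ is fixed. For each $N$, choose any symmetric equilibrium $\tau_N$. By (7), all the $\tau_N$ can be realized on one Brownian motion. Constants no longer depend on $N$.

The next lemma estimates how long the mean-field threshold remains valid.

**Lemma 4.2.** *There are deterministic times $T_N\to\infty$ such that, whenever $x<b''<x^*<b'$,*
$$H_{b''}\wedge T_N\le\tau_N\le H_{b'}\quad\text{for all large }N.\tag{13}$$
*In particular, $\tau_N\to\tau^*$ a.s. in $[0,\infty]$. Moreover,*
$$\liminf\frac{T_N}N\ge s_0\ \text{ if }\mu<0,\qquad\liminf\frac{T_N}{N\ln N}\ge\frac1{2\beta}\ \text{ if }\mu=0.$$

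*Proof.* *Step 1: the rivals' sum.* Put $\bar y_N=\mathbb EY(\tau_N)\le x$. By symmetry, the equilibrium payoff is at most $\theta x+(1-\theta)/l_2$. By Jensen's inequality, selling at once earns at least $\omega x/(x+n\bar y_N)-K$. Hence $\liminf\bar y_N>0$.

The variables $Y(\tau_N)$ are dominated by $\sup Y$. Therefore $\Sigma_N/N-\bar y_N\to0$ in probability, and there is $a\in(0,1)$ with $\mathbb P(Y(\tau_N)\ge a)\ge a$ for large $N$. Hoeffding's inequality then gives $\delta>0$ such that $\mathbb P(\Sigma_N\le2\delta N)\le e^{-2\delta N}$ for large $N$.

Define
$$q_N=\max\{F_N(e^{-\delta N}),\,1/N\},\qquad\varepsilon_N=N^2q_N^n,\qquad e^{-\beta T_N}=N\varepsilon_N.$$
Since $q_N\le1-a$ for large $N$, we have $\varepsilon_N\to0$ and $T_N\to\infty$. For $u\ge\varepsilon_N$, splitting at $\Sigma_N=e^{-\delta N}$ gives
$$\omega\,\mathbb E\big[(u+\Sigma_N)^{-1};\ \Sigma_N\le2\delta N\big]\le\omega(e^{-\delta N}+N^{-2})\to0.\tag{14}$$

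*Step 2: the index.* Pass to a subsequence along which $\bar y_N\to\bar y$, and put $\bar\theta=\theta+(1-\theta)/(l_2\bar y)$. By (14) and bounded convergence, both $g_N(u)/u$ and $g_N'(u)$ tend to $\bar\theta$, uniformly on $[\varepsilon_N,M]$ for each fixed $M$.

Test the index with the first time the undiscounted price is multiplied by $\lambda>1$. Concavity and (F1), together with (6), give
$$c_1g_N'(u)\le\frac{\kappa_N(u)}u\le\frac{g_N(u)/u-\lambda^{1-k}g_N'(\lambda u)}{1-\lambda^{-k}}.$$
Let $N\to\infty$ and then $\lambda\downarrow1$. It follows that $\kappa_N(u)/u\to c_1\bar\theta$ uniformly on $[\varepsilon_N,M]$.

*Step 3: the stopping times.* Put $b=K/(c_1\bar\theta)$, take $0<b''<b<b'$, and let $M=\max\{x,b'\}$. If $t=H_{b'}<\infty$, then for large $N$
$$\kappa_N(Y(t))\ge c_1g_N'(M)\,b'e^{-\beta t}\ge Ke^{-\beta t}.$$
Thus $\tau_N\le H_{b'}$.

Now let $t<H_{b''}\wedge T_N$. If $Y(t)\ge\varepsilon_N$, then
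$$\kappa_N(Y(t))\le(c_1\bar\theta+o(1))\,b''e^{-\beta t}<Ke^{-\beta t}.$$
If $Y(t)<\varepsilon_N$, then
$$\kappa_N(Y(t))\le g_N(\varepsilon_N)\le C\varepsilon_N\le Ce^{-\beta t}/N<Ke^{-\beta t}.$$
Thus $\tau_N\ge H_{b''}\wedge T_N$ for large $N$.

It follows that $\tau_N\to H_b$ a.s., and $\bar y=\mathbb EY(H_b)$ by dominated convergence. So $b$ solves (2), and $b=x^*$. The limit does not depend on the subsequence, which proves (13).

*Step 4: the size of $T_N$.* Put $a'=\delta/(2m)$. By (13),
$$F_N(e^{-\delta N})\le\mathbb P(H_{b'}>a'N)+\mathbb P\Big(\min_{t\le a'N}Y(t)\le e^{-\delta N}\Big).$$
The last term is exponentially small in $N$. If $\mu<0$, letting $b'\downarrow x^*$ gives $\limsup q_N\le p$. If $\mu=0$, (F2) gives $q_N=O(N^{-1/2})$. Both assertions now follow from $\beta T_N=n\ln(1/q_N)-3\ln N$. ∎

### C. The second wave

**Theorem 4.2.** *Let $l_1=0$, $K>K_0$ and $\mu<0$. For every sequence of symmetric equilibria and every $s>0$,*
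$$\lim_{N\to\infty}\mathbb P(\tau_N>sN)=\min\{p,\,e^{-\beta s}\}.\tag{15}$$
*Equivalently, $\tau_N/N$ converges in law to $\mathcal E\,\mathbf 1_{\{\mathcal E>s_0\}}$, where $\mathcal E$ is exponential with rate $\beta$.*

*Proof.* The upper bound $p$ follows from (13), and the upper bound $e^{-\beta s}$ follows from (10). For $s<s_0$, Lemma 4.2 also gives the lower bound $p$. It remains to fix $s\ge s_0$ and prove
$$\liminf\mathbb P(\tau_N>sN)\ge e^{-\beta s}.$$
We omit the index $N$ from $\tau,y,F,D,\kappa$ and $\Sigma$. For large $N$ we have $0<\tau<\infty$ a.s., and hence $\kappa(y)=Ke^{-\beta\tau}$.

Put $h=N^{1/4}$, $\eta=|\mu|/2$ and $R=e^{2mh}$. Define
$$E_N=\big\{\sigma|W(t)-W(t')|\le\eta h\ \text{ for all }t,t'\le2sN\text{ with }|t-t'|\le h\big\},$$
$$G_N=E_N\cap\{s_0N/2\le\tau\le sN\}.$$
A union bound gives $\mathbb P(E_N^c)\le CNe^{-ch}\to0$. Along indices with $\mathbb P(G_N)=0$, we have
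$$\mathbb P(\tau>sN)\ge\mathbb P(\tau\ge s_0N/2)-o(1)\ge p-o(1),$$
which suffices. So assume $\mathbb P(G_N)>0$.

*Step 1: a late seller has a high enough rank.* If $\lambda\ge1$ and $\Sigma\ge\lambda u$, then $\lambda u+\Sigma\le2(u+\Sigma)$. On the complementary event, use $u\Sigma/(u+\Sigma)^2\le1/4$. This gives the deterministic inequality
$$D(u)\le\frac4\lambda D(\lambda u)+\frac\omega4F(\lambda u)^n,\qquad u>0,\ \lambda\ge1.\tag{16}$$

On $G_N$, apply (16) with $u=y$ and $\lambda=Y(\tau-h)/y$. Since $m=\beta+2\eta$, we have $e^{(\beta+\eta)h}\le\lambda\le R$. The agent did not sell at time $\tau-h$, so
$$c_1D(\lambda y)\le\kappa(\lambda y)<Ke^{-\beta(\tau-h)}=e^{\beta h}\kappa(y)\le c_2e^{\beta h}D(y).$$
The first term on the right of (16) is therefore at most $(4c_2/c_1)e^{-\eta h}D(y)$. For large $N$ this is at most $D(y)/2$. Hence, on $G_N$,
$$Ke^{-\beta sN}\le\kappa(y)\le c_2D(y)\le\tfrac12c_2\,\omega\,F(Ry)^n .$$

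Let $u_N$ be the essential infimum of $y$ on $G_N$. Taking $n$-th roots and using the right continuity of $F$, we get
$$F(Ru_N)\ge e^{-\beta s}-o(1).\tag{17}$$
In particular, $u_N>0$ for large $N$.

*Step 2: the factor $R$ is negligible.* Define $t_N$ by $\kappa(u_N)=Ke^{-\beta t_N}$. By continuity of $\kappa$, $t_N\in[s_0N/2,sN]$.

If $u_N\le y\le Ru_N$, then (5) gives $|\tau-t_N|\le4mh/\beta$. On $E_N$ this forces $|\ln Y(t_N)-\ln u_N|\le Ch$. But $t_N$ is deterministic, so $\ln Y(t_N)$ is Gaussian with variance at least $\sigma^2s_0N/2$. Thus
$$\mathbb P(u_N\le y\le Ru_N)\le\mathbb P(E_N^c)+Ch/\sqrt N\to0.$$
Together with (17), this gives
$$\mathbb P(y<u_N)\ge e^{-\beta s}-o(1).\tag{18}$$

*Step 3: agents with $y<u_N$ sell after time $sN$.* On $G_N$ we have $\sigma W(\tau)\le2\eta\tau$, and so $y\le xe^{-\beta\tau}$. Hence $u_N\to0$.

On $\{\tau^*<\infty\}$, the proceeds $y$ converge a.s. to $Y(\tau^*)>0$. Also, $\tau<s_0N/2$ implies $H_{b''}<\infty$ for large $N$, by Lemma 4.2. Therefore
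$$\limsup\mathbb P(y<u_N,\ \tau<s_0N/2)\le\mathbb P(H_{b''}<\infty,\ \tau^*=\infty).$$
The right side tends to zero as $b''\uparrow x^*$.

The event $\{y<u_N\}\cap G_N$ is null by the definition of $u_N$. Hence $\mathbb P(y<u_N)\le\mathbb P(\tau>sN)+o(1)$, and (18) completes the proof. ∎

**Remark 4.2.** The agents' selling times are independent. So the empirical fraction still holding at time $sN$ also converges, in probability, to the right side of (15). A fraction $1-p$ sells at times of order one, and only a vanishing fraction sells between $\varepsilon N$ and $s_0N$, for any fixed $\varepsilon>0$. The fee determines the size and the starting date of the second wave, but not its rate.

## V. Inverse Optimal Stopping Problem for the Finite Population

As in [8], a manager $\mathcal A_0$ chooses $K$ and is interested in the moments of the selling time. Recall that $\xi$ and $p$ are given by (3) and (4).

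**Theorem 5.1.** *Let $l_1=0$ and fix $K>K_0$. Every sequence of symmetric equilibria has the following behavior as $N\to\infty$.*

*(i) If $\mu>0$, then $\mathbb E\tau_N\to\mu^{-1}\ln\xi$ and $\operatorname{Var}\tau_N\to\sigma^2\mu^{-3}\ln\xi$.*

*(ii) If $\mu=0$, then*
$$\mathbb E\tau_N\sim\frac{2\ln\xi}\sigma\sqrt{\frac{N\ln N}{\pi\beta}}.$$

*(iii) If $\mu<0$ and $L=\ln(1/p)$, then*
$$\mathbb E\tau_N\sim\frac N\beta(1+L)e^{-L},\qquad\operatorname{Var}\tau_N\sim\frac{N^2}{\beta^2}V(L),$$
*where $V(L)=(L^2+2L+2)e^{-L}-(1+L)^2e^{-2L}$.*

*Proof.* (i) By Lemma 4.2, $\tau_N\to\tau^*$ and $\tau_N\le H_{b'}$ for large $N$. Since $H_{b'}$ is square integrable, dominated convergence and (F2) apply.

(ii) Put $S_N=N\ln N/(2\beta)$. By (F2), for $b>x$,
$$\mathbb E(H_b\wedge T)\sim\frac{2\ln(b/x)}\sigma\sqrt{\frac{2T}\pi}\qquad(T\to\infty).$$
Apply Lemma 4.2 and let $b',b''\to x^*$. This shows that $\mathbb E(\tau_N\wedge S_N)$ has the stated asymptotics. The remainder is negligible, since (10) and the substitution $t=S_N+nz$ give
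$$\int_{S_N}^\infty\mathbb P(\tau_N>t)\,dt\le Cne^{-\beta S_N/n}\int_0^\infty(1+z)e^{-\beta z}dz=O(\sqrt N).$$

(iii) By (10), $\mathbb P(\tau_N>sN)\le C(1+s)e^{-\beta s}$ uniformly in $N$. So all moments converge in Theorem 4.2. The first two moments of $\beta\mathcal E\mathbf 1_{\{\mathcal E>s_0\}}$ are $(1+L)e^{-L}$ and $(L^2+2L+2)e^{-L}$. ∎

Part (i) shows that the fees in Propositions 5.1 and 5.2 of [8] reach their targets asymptotically in the game (1) with $\theta=l_1=0$ and $l_2=1$.

We now turn to a declining industry, with $l_1=0$ and $\mu<0$. Let $K(L)$ be the right side of (3) evaluated at
$$\xi=(1-e^{-L})^{\sigma^2/(2\mu)}.$$
This is the fee for which $p=e^{-L}$. The map $L\mapsto K(L)$ is a decreasing bijection from $(0,\infty)$ onto $(K_0,\infty)$.

### A. Target expectation

**Proposition 5.1.** *Let $l_1=0$, $\mu<0$ and $a>0$. A fixed fee $K>K_0$ with $\mathbb E\tau_N/N\to a$ exists if and only if $a<1/\beta$. It is unique and equals $K(L)$, where $(1+L)e^{-L}=\beta a$.*

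*Proof.* The function $(1+L)e^{-L}$ decreases strictly from $1$ to $0$ on $(0,\infty)$. Apply Theorem 5.1(iii). ∎

### B. Maximization of variance

Huang and Xie suggest maximizing the variance, so that firms do not all close together. For $\mu>0$ the limiting variance increases with the fee and has no maximizer. For $\mu<0$ the problem has a solution.

**Proposition 5.2.** *Let $l_1=0$ and $\mu<0$. Among fixed fees $K>K_0$, the quantity $\lim_NN^{-2}\operatorname{Var}\tau_N$ has the unique maximizer $K(L^*)$, where $L^*\approx1.27$ is the positive root of*
$$Le^L=2(1+L).$$
*Under this fee, the second wave contains the fraction $e^{-L^*}\approx0.28$ of the agents, independently of the other parameters.*

*Proof.* We have
$$V'(L)=L^2e^{-2L}\big(2+2/L-e^L\big).$$
The last factor decreases strictly from $+\infty$ to $-\infty$ on $(0,\infty)$ and vanishes at $L^*$. Apply Theorem 5.1(iii). ∎

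## VI. Conclusion

For nontrivial symmetric equilibria of the best-time-to-sell game, we determined the exact tail rate of the selling time. Under the pure ratio criterion and a negative log drift, the agents who never sell in the mean-field model form a second wave at times of order $N$. This wave governs the moments and gives explicit asymptotic solutions of the manager's problems.

Three questions remain open here. Our estimates use symmetry and do not cover asymmetric equilibria. For $\mu<0$, a fixed $l_1>0$ restores a positive probability of never selling, and the crossover when $l_1\to0$ with $N$ is not described. Finally, the rate of the second wave comes from the decay of the discounted fee, so one may ask which shapes of the wave a time-dependent fee can produce.
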